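\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\bT{\boldsymbol{T}}
\def\bS{\boldsymbol{S}}
\def\calB{{\cal B}}
\def\calD{{\cal D}}
\def\calE{{\cal E}}
\def\calL{{\cal L}}
\def\calN{{\cal N}}
\def\calP{{\cal P}}
\def\calU{{\cal U}}
\def\calV{{\cal V}}
\def\Sym{{\rm Sym}}
\def\err{{\rm err}}
\def\sep{{\rm sep}}
\def\sgn{{\rm sgn}}
\def\kotimes{\otimes\cdots\otimes}
\def\ktimes{\times\cdots\times}

\begin{document}

\title{Polynomial Time Completion of Fixed Rank Tensors with Generic Cores and Arbitrary Incoherent Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known polynomial time guarantees for completing a general incoherent $k$th order tensor of dimension $d\ktimes d$ require about $d^{k/2}$ uniformly sampled entries. We show that, at high order and fixed rank, this barrier is confined to a null set of Tucker cores. Fix a common Tucker rank $r\ge2$ and an order $k\ge9$, or $k\ge4$ if $r$ exceeds an absolute constant. There is a nonzero polynomial $\Delta$ in the core such that every incoherent tensor with $\Delta\neq0$ can be completed to arbitrary precision, in polynomial time, from $O(d\log d)$ entries. The hidden factor is polynomial in the coherence and in $1/\Delta$, with an exponent depending on $k$ and $r$. The subspaces of the tensor need not be random, and may be chosen adversarially after the core. For all $k\ge3$ and $r\ge2$, we obtain the same sample size for arbitrary incoherent subspaces and all but any prescribed fraction of the cores, with an exceptional set that depends on the subspaces. Both results tolerate small bounded noise.
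\end{abstract}

\newpage

\section{Introduction}
A low rank tensor $\bT\in\R^{d\ktimes d}$ of order $k\ge3$ has $d^k$ entries but only $O(d)$ free parameters. One would therefore like to reconstruct it from a nearly linear number of uniformly sampled entries, and to do so in polynomial time. It is widely believed that the two goals conflict. In this paper we ask which tensors are responsible for the conflict.

\subsection{Tensor completion}
Write $[d]=\{1,\ldots,d\}$, and let $\calL_j\subset\R^d$ be the span of the mode-$j$ fibers of $\bT$. We consider tensors whose Tucker ranks $\dim\calL_j$ all equal $r$. Choosing an orthogonal basis of each $\calL_j$ gives, for $\omega=(i_1,\ldots,i_k)\in[d]^k$,
\begin{equation}\label{eq:tucker}
\bT(\omega)=\bS\big(x_1(i_1),\ldots,x_k(i_k)\big),\qquad \frac1d\sum_{i=1}^dx_j(i)x_j(i)^\top=I.
\end{equation}
We call the vectors $x_j(i)\in\R^r$ the {\it rows} of mode $j$. The {\it core} $\bS\in(\R^r)^{\otimes k}$, viewed here as a multilinear form, is determined by $\bT$ up to an orthogonal transformation in each mode. Let $|\cdot|$ denote the Euclidean norm of a vector, matrix or core, and $\|\cdot\|_2$ the root mean square of the entries of an array. Then $\|\bT\|_2=|\bS|$, and we normalize so that $|\bS|\le1$. The tensor is {\it $\mu$-incoherent} if $|x_j(i)|^2\le\mu r$ for all $i$ and $j$. This is a property of the subspaces alone.

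Yuan and Zhang (2017) proved that, for fixed $k$, $r$ and $\mu$, every such tensor can be recovered from $O(d^{3/2}(\log d)^2)$ entries by minimizing an incoherent nuclear norm. The exponent of $d$ thus need not grow with the order. Their program is not known to be solvable in polynomial time, and they identified computation as a main remaining challenge. Nearly linear sample sizes were later obtained for approximate recovery (Ghadermarzy, Plan and Yilmaz, 2019) and for generic identifiability (Hamaguchi and Tanigawa, 2024), again without efficient algorithms.

\subsection{Polynomial time methods}
The guarantees for efficient methods start at about $d^{k/2}$ entries. See, e.g., Jain and Oh (2014), Barak and Moitra (2016), Potechin and Steurer (2017), Montanari and Sun (2018), Xia and Yuan (2019), Liu and Moitra (2020), and Stephan and Zhu (2024). Barak and Moitra related this threshold, in the noisy problem, to the refutation of random constraint satisfaction problems.

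Nearly linear sample sizes can be reached efficiently by changing the sampling scheme (Krishnamurthy and Singh, 2013; Luo et al., 2026), or when one is given vectors correlated with the subspaces (Yu and Xi, 2022). They can also be reached for noiseless tensors of rank one, whose signs obey linear equations modulo two (Stephan and Zhu, 2024; Gomez-Leos and L\'opez, 2024). Luo et al.\ (2026) review the area and report that, under uniform sampling, the existing results for rank greater than one all support the conjectured gap. Indeed, under a standard cryptographic conjecture, some incoherent tensors of high order with Tucker ranks at most two are hard to complete even without noise; see Section \ref{sec:dis}.

\subsection{Cores versus subspaces}
In (\ref{eq:tucker}), the subspaces carry about $kdr$ parameters and the core only $r^k$. We show that, at high order, a condition on the core alone excludes every hard incoherent instance.

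Our starting point is the family of test tensors behind the norm of Yuan and Zhang. These are of rank one, arbitrary in two directions, and flat in the others. Once the flat vectors are given, the test reduces to a matrix problem that needs only $O(d\log d)$ entries. The difficulty is to find flat vectors correlated with $\bT$. For the entrywise square of $\bT$, the constant vector is always such a vector. We use the resulting matrices to partition the indices in each mode, take the indicators of the cells as new flat vectors, and repeat. If this process determines all rows up to sign, the signs can be found by Gaussian elimination, as for rank one.

The main work is to show that the process cannot stall, however the rows are arranged. From a stalled process we extract a few rows that impose more equations on the core than they have parameters. This forces the core into a hypersurface that depends neither on the rows nor on $d$.

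\subsection{Outline}
Our main result, Theorem \ref{th:main}, has two parts. For the first, suppose that
\begin{equation}\label{eq:range}
k\ge9\ \hbox{ and }\ r\ge2,\qquad\hbox{or}\qquad k\ge4\ \hbox{ and }\ r\ge r_0,
\end{equation}
where $r_0$ is a large absolute constant. This covers all but finitely many pairs $(k,r)$ with $k\ge4$ and $r\ge2$. Then there is a nonzero polynomial $\Delta\ge0$ such that, for any $K\ge2$, {\it every} tensor with $\mu\le K$ and $\Delta(\bS)\ge1/K$ can be completed to arbitrary precision, with high probability, from
$$
K^{C}d\log d
$$
entries, where $C$ depends only on $k$ and $r$. The running time is polynomial, and its exponent in $d$ does not depend on $k$ or $r$. The order $d\log d$ is optimal: reversing the sign of a slice changes neither the core nor the coherence, so each of the at least $d/\mu$ nonzero slices in a mode must be sampled.

The second part holds for all $k\ge3$ and $r\ge2$. For any given subspaces with $\mu\le K$, the same conclusion holds for all but a fraction $1/K$ of the cores in the unit ball. We do not know whether the stronger first part holds for $k=3$. The exponent $C$ comes from real algebraic geometry and is not explicit, so both parts are statements about fixed $k$ and $r$.

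Several ingredients have precedents. Repeated refinement of partitions goes back to Weisfeiler and Leman (1968), and its approximate form to regularity lemmas such as that of Frieze and Kannan (1999). Marginalizing to a matrix is used by Feldman, Perkins and Vempala (2015) and Yu and Xi (2022). Dimension counts for recovery up to sign appear in phase retrieval (Balan, Casazza and Edidin, 2006).

Section \ref{sec:alg} contains the algebraic argument. Section \ref{sec:rows} makes it quantitative and shows how to learn the rows up to sign. Section \ref{sec:main} states and proves the main result, and Section \ref{sec:dis} discusses its limits. The analysis of a final local iteration is given in the Appendix.

\section{Obstructed Cores}
\label{sec:alg}
Let $\Sym$ be the space of symmetric $r\times r$ matrices, of dimension $R=r(r+1)/2$. Define a multilinear form on $\Sym^k$ by
$$
F(A_1,\ldots,A_k)=\langle\bS,(A_1\kotimes A_k)\bS\rangle,
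$$
so that $F(x_1x_1^\top,\ldots,x_kx_k^\top)=\bS(x_1,\ldots,x_k)^2$. We label the arguments of $F$ by their modes and list them in any convenient order.

A {\it difference} is a matrix $xx^\top-x'x'^\top$. The range of a nonzero difference is ${\rm span}\{x,x'\}$. Differences are exactly the matrices $uv^\top+vu^\top$, so up to scale they depend on $2(r-1)$ parameters.

An {\it obstruction} for $\bS$ consists of subspaces $\calV_j=\calN_j+\calU_j$ of $\Sym$, $j\in[k]$, with the following four properties. Here $W_j\subset\R^r$ is the sum of the ranges of the matrices in $\calN_j$.
\begin{enumerate}
\item[(O1)] $\calV_j$ contains $xx^\top$ for $r$ linearly independent vectors $x$, and $\calN_j$ is spanned by differences $xx^\top-x'x'^\top$ with $xx^\top,x'x'^\top\in\calV_j$.
\item[(O2)] $\calU_j$ contains $I$, and contains $xx^\top$ for $r-\dim W_j$ linearly independent vectors $x$.
\item[(O3)] $F(A_1,\ldots,A_k)=0$ whenever $A_j\in\calN_j$ and $A_l\in\calV_l$ for some $j\ne l$, and $A_\nu\in\calU_\nu$ for all other $\nu$.
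\item[(O4)] Some mode $j$ is {\it blind}: there is a nonzero difference $A_j$ with $F(A_1,\ldots,A_k)=0$ for all $A_\nu\in\calU_\nu$, $\nu\ne j$.
\end{enumerate}
In the application, $\calN_j$ records the pairs of rows that have not been told apart, and $\calU_j$ records the available tests. The difference in (O4) is unrestricted, which will allow us to handle rare, atypical rows. Note that $\dim W_j\le2\dim\calN_j$. By (O3), a mode that is not blind has $\calN_j=0$, and $I\notin\calN_j$ whenever $\bS\neq0$.

We say that a property holds for {\it generic} $\bS$ if it holds outside the zero set of a nonzero polynomial.

\begin{theorem}\label{th:alg}
(a) There is an absolute constant $r_0$ such that, under (\ref{eq:range}), a generic core has no obstruction.

(b) For any $k\ge3$, $r\ge2$ and fixed $\calV_1,\ldots,\calV_k$, a generic core has no obstruction with these spaces $\calV_j$.
\end{theorem}

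The proof uses the following counting principle. Suppose that a semialgebraic family of systems of equations in $\bS$ has $P$ real parameters, and that the solution set of each system has codimension greater than $P$. Then the union of the solution sets is semialgebraic of positive codimension, so a generic core solves none of the systems. For this and other standard facts on semialgebraic sets, see Bochnak, Coste and Roy (1998). We identify symmetric operators with quadratic forms, and bound codimensions by the next lemma.

\begin{lemma}\label{lm:codim}
Let $\calD$ be a linear space of quadratic forms on $\R^p$.
\begin{enumerate}
\item[(i)] If the forms have no common zero other than the origin on some $M$ dimensional subspace of $\C^p$, their real zero set has codimension at least $M$.
\item[(ii)] The zero set of $\calD\otimes I_N$ in $\R^p\otimes\R^N$ has codimension at least $\min\{\dim\calD,N\}$.
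\item[(iii)] If $\dim\calD=M$ and every nonzero member of $\calD$ has rank at least $2M-1$, the zero set of $\calD$ has codimension at least $M$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:codim}]
Part (i) follows from the projective dimension theorem, as the real dimension of the real zero set is at most the complex dimension of the complex one.

For (ii), we may assume $M=\dim\calD\le N$. Choose $z_1,\ldots,z_M$ such that the functionals $D\mapsto z_i^\top Dz_i$ are independent on $\calD$. On the subspace $\{\sum_i\tau_iz_i\otimes e_i\}$, the forms span $\tau_1^2,\ldots,\tau_M^2$, and (i) applies.

For (iii), the points annihilated by some nonzero $D\in\calD$ form a set of codimension at least $(2M-1)-(M-1)=M$. Elsewhere the gradients of a basis of $\calD$ are independent, so the zero set is a manifold of codimension $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alg}]
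We begin with a criterion for a generic core. Suppose that, for $q$ modes $\nu\neq j$, the space $\calU_\nu$ contains $xx^\top$ for $a$ independent vectors $x$. Then
\begin{equation}\label{eq:sight}
a^q>(r-1)(2+qa)\quad\Longrightarrow\quad\hbox{mode $j$ is not blind.}
\end{equation}
To see this, contract $\bS$ with one of these vectors in each of the $q$ modes. The linear map from $\bS$ to the $a^q$ resulting slices is onto. If mode $j$ is blind, each slice is a zero of the nonzero form $A_j\otimes I$, a condition of total codimension at least $a^q$. Up to scale, $A_j$ and the vectors have $(r-1)(2+qa)$ parameters. This proves (\ref{eq:sight}).

\medskip\noindent{\it Part (a) for $k\ge9$.}
Let $c=\lceil(r-1)/3\rceil$. We first show that, for generic $\bS$, at most five of the first nine modes have $\dim\calN_j\ge c$.

Suppose that six do. In each of them, let $\calN_j'\subset\calN_j$ be spanned by $c$ independent differences. For each $l\le9$, let $\calD_l\subset\calV_l$ be spanned by the matrices $xx^\top$ for $r-1$ independent vectors $x$. None of these spaces contains $I$. Together they have
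$$
P=12c(r-1)+9(r-1)^2\le21(r-1)^2
$$
parameters. By (O3), $\bS$ is a zero of all forms in $\calN_j'\otimes\calD_l$, $j\ne l$, tensored with identities in the other modes.

For each pair of modes, consider the images of these forms in $(\Sym/\R I)^{\otimes2}$. For the $15$ pairs among the six modes, the images span at least $2c(r-1)-c^2$ dimensions. For the $18$ pairs with exactly one of the six modes, they span $c(r-1)$ dimensions. With $\gamma=c/(r-1)\in[1/3,1]$, the total exceeds $P$ by at least
$$
(r-1)^2(36\gamma-15\gamma^2-9)>0.
$$
We may thus select $P+1$ forms whose images are independent for each pair.

Let $H=\sum_{j<l}H_{jl}\otimes I$ be a nontrivial combination of them, and pick $H_{jl}$ with nonzero image. The functionals $A\mapsto u^\top Av$ with $u\perp v$ span the dual of $\Sym/\R I$. Hence there are $u\perp v$ and $u'\perp v'$ with $(u\otimes u')^\top H_{jl}(v\otimes v')\ne0$. Contract $H$ with these vectors in modes $j$ and $l$. Every other term has an identity in mode $j$ or $l$ and vanishes, leaving a nonzero multiple of the identity on $k-2$ modes. Therefore
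$$
{\rm rank}(H)\ge r^{k-2}\ge r^7\ge42(r-1)^2+1\ge2P+1 .
$$
By Lemma \ref{lm:codim}(iii) the codimension exceeds $P$, which proves the claim.

Consequently four modes have $\dim\calN_j\le c-1\le(r-2)/3$. By (O2), each of them supplies $a=r-2(c-1)\ge(r+4)/3$ independent vectors. As $a\ge2$,
$$
(r-1)(2+4a)\le(3a-5)(2+4a)<a^4 .
$$
By (\ref{eq:sight}), none of the other $k-4\ge5$ modes is blind, so all of them have $\calN_j=0$. We can now apply (\ref{eq:sight}) to any mode with $q=4$ and $a=r$. No mode is blind, contrary to (O4).

\medskip\noindent{\it Part (a) for $k\ge4$ and large $r$.}
Let $h$ be the largest even integer not exceeding $0.95r$. We first show that, for generic $\bS$, some $j\le4$ has $\dim W_j<h$.

Suppose not. In each mode $j\le4$, select differences from the spanning set in (O1), one at a time, until the sum $H_j$ of their ranges has dimension $h$. Begin with differences that raise the dimension by two, for as long as possible. Let $p_j$ be their number and $W^\circ$ the sum of their ranges. The remaining $h-2p_j$ differences raise the dimension by one. Up to sign, each of them has $x$ outside the span obtained so far and $x'\in\R x+W^\circ$.

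This gives $h-p_j$ independent differences $X_{ji}$, and a basis $y_{j1},\ldots,y_{jh}$ of $H_j$ with $y_{ja}y_{ja}^\top\in\calV_j$. The number of parameters is at most
$$
P=\sum_{j=1}^4\big\{hr+(h-2p_j)(2p_j+1)\big\}.
$$
By (O3), $\bS$ is a zero of the forms $X_{ji}\otimes y_{la}y_{la}^\top\otimes I$ for distinct $j,l\le4$. We claim that their zero set has codimension at least
\begin{equation}\label{eq:M}
M=\sum_{j<l\le4}(h^2-p_jp_l).
\end{equation}
This suffices, because $\sum_{j<l}p_jp_l\le\frac32\sum_jp_j^2$ gives, for large $r$,
$$
M-P\ge6h^2-4h(r+1)-\sum_{j=1}^4\Big(2p_jh-\frac52p_j^2\Big)\ge h\{4.4h-4(r+1)\}>0 .
$$

To prove (\ref{eq:M}), we construct a subspace as in Lemma \ref{lm:codim}(i). Choose $B_j\subset[h]$ of size $p_j$ such that the $X_{ji}$ and the $y_{ja}y_{ja}^\top$, $a\in B_j$, are $h$ independent matrices. There are then symmetric matrices $\Xi_{ji}$ with range in $H_j$ such that
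$$
\langle X_{ji'},\Xi_{ji}\rangle={\bf 1}\{i=i'\},\qquad y_{ja}^\top\Xi_{ji}y_{ja}=0\quad(a\in B_j).
$$
They can be taken of rank at most $3\sqrt h$, by the argument of Barvinok (1995). Namely, a positive semidefinite matrix of rank $\varrho$ with $\varrho(\varrho+1)/2>h$ can be moved along a line, without enlarging its range or changing $h$ given inner products, until its rank drops. Apply this repeatedly to the positive and negative parts of $\Xi_{ji}$. We may therefore write $\Xi_{ji}=\sum_sz_{jis}z_{jis}^\top$ with at most $3\sqrt h$ vectors $z_{jis}\in H_j\otimes\C$.

For $j<l\le4$, let $j',l'$ be the other two of the first four modes. Consider the block $H_j\otimes H_l\otimes H_{j'}^\perp\otimes H_{l'}^\perp$, with a fixed unit vector in any further mode. On the direct sum of the six blocks, the forms attached to $\{j,l\}$ depend only on the block $\{j,l\}$. Fix an orthonormal basis of $H_{j'}^\perp\otimes H_{l'}^\perp$. An element of the complexified block is then a list of $(r-h)^2$ vectors in $H_j\otimes H_l\otimes\C$. Since $(r-h)^2\ge6h^{3/2}$ for large $r$, we can take the list to consist of
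$$
z_{jis}\otimes\tau_i\quad(i\le h-p_j),\qquad\sigma_i\otimes z_{lis}\quad(i\le h-p_l),
$$
for all $s$, followed by zeros. Here $\tau_i$ ranges over $H_l\otimes\C$, and $\sigma_i$ over the complex span of $\{y_{ja}:a\in B_j\}$. These variables have total dimension $(h-p_j)h+(h-p_l)p_j=h^2-p_jp_l$. The form $A\otimes A'\otimes I$ takes the value
$$
\sum_i\langle A,\Xi_{ji}\rangle\,\tau_i^\top A'\tau_i+\sum_i\sigma_i^\top A\sigma_i\,\langle A',\Xi_{li}\rangle .
$$
For $A=y_{ja}y_{ja}^\top$ with $a\in B_j$ and $A'=X_{li}$, this equals $(y_{ja}^\top\sigma_i)^2$. A common zero therefore has all $\sigma_i=0$. Taking $A=X_{ji}$ and $A'=y_{la}y_{la}^\top$ then gives all $\tau_i=0$. This proves (\ref{eq:M}).

By (O2), some mode $j_0$ now supplies $a=\lceil r/20\rceil$ independent vectors $x$ with $xx^\top\in\calU_{j_0}$. Suppose that another mode $j$ has $50$ independent differences in $\calN_j$. Pick a third mode $l$, and contract $\bS$ with the $a$ vectors in mode $j_0$ and the $r$ vectors from (O1) in mode $l$. At least one mode other than $j$ remains. By (O3) and Lemma \ref{lm:codim}(ii), each of the $ra$ slices is confined to a set of codimension at least $50$. For large $r$, the total $50ra$ exceeds the number $(r-1)(100+r+a)$ of parameters.

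Thus, for generic $\bS$, we have $\dim W_j<100$ for all $j\ne j_0$, and every mode supplies $a$ independent vectors. For large $r$, (\ref{eq:sight}) with $q=3$ shows that no mode is blind.

\medskip\noindent{\it Part (b).}
Assume that $\calV_1$ has the largest dimension, say $v$. Fix $j\ne1$ and a nonzero $A_j\in\calV_j$. Use an orthonormal eigenbasis of $A_j$ in mode $j$, with first eigenvalue $\lambda\ne0$. Let $Z$ be the $r\times r$ matrix of entries of $\bS$ in which the indices of mode $1$ and of one mode other than $1,j$ vary, and all other indices equal one. With the remaining entries fixed,
$$
F(A_1,A_j,I,\ldots,I)=\langle\lambda ZZ^\top+{\rm const},A_1\rangle .
$$
If this vanishes for all $A_1\in\calV_1$, then $ZZ^\top$ lies in an affine space of dimension $R-v$. The fibers of $Z\mapsto ZZ^\top$ are orbits of the orthogonal group. Hence $Z$ lies in a set of dimension at most $R-v+r(r-1)/2=r^2-v$. Up to scale, $A_j$ has fewer than $v$ parameters. For generic $\bS$, (O3) therefore forces $\calN_j=0$, and so $\calU_j=\calV_j$, for all $j\ne1$.

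The vectors used to prove (\ref{eq:sight}) can now be fixed in advance, so only the $2(r-1)$ parameters of the difference remain. As $r^{k-1}>2(r-1)$, mode $1$ is not blind. Then $\calU_1=\calV_1$ as well, and the same count shows that no mode is blind.
\end{proof}

Under (\ref{eq:range}), the cores with an obstruction form an orthogonally invariant cone on which some nonzero homogeneous polynomial $\Delta_0$ vanishes. Averaging over orthogonal transformations $O_j$ of the modes, define
\begin{equation}\label{eq:Delta}
\Delta(\bS)=\prod_{j=1}^k\det\big(\bS_{(j)}\bS_{(j)}^\top\big)\int\Delta_0\big((O_1\kotimes O_k)\bS\big)^2\,dO_1\cdots dO_k,
\end{equation}
where $\bS_{(j)}$ is the $r\times r^{k-1}$ unfolding along mode $j$. This is a nonzero polynomial whose value does not depend on the bases chosen in (\ref{eq:tucker}). It vanishes at every core with an obstruction.

\section{Learning the Rows up to Sign}
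\label{sec:rows}
From now on $K\ge2$, and $C$ denotes constants depending only on $k$ and $r$.

Let $t_*=kR+1$. In each mode, consider partitions $\calP_j^0,\ldots,\calP_j^{t_*}$ of $[d]$, each refining the one before. Draw $i$ uniformly from $[d]$, and draw $i^t$ uniformly from the cell of $\calP_j^t$ containing $i$. Do this independently in the $k$ modes, and set
$$
x_j=x_j(i),\quad x_j^t=x_j(i^t),\quad X_j=x_jx_j^\top,\quad X_j^t=x_j^t(x_j^t)^\top,\quad D_j^t=X_j-X_j^t,\quad Z_j^t=\E(X_j^t\,|\,i).
$$
Thus $Z_j^t$ is the second moment matrix of the rows in a cell. Define
\begin{align*}
\err&=\sum_{t<t_*}\sum_{j\ne l}\E\,F\big(D_j^{t+1},X_l,(Z_\nu^t)_{\nu\ne j,l}\big)^2,\\
\sep&=\min_j\ \min_{A_j\ {\rm a\ difference},\ |A_j|=1}\E\,F\big(A_j,(Z_\nu^{t_*})_{\nu\ne j}\big)^2 .
\end{align*}
The algorithm will make $\err$ small, and it needs $\sep$ to be large. We call $\bT$ {\it $K$-regular} if
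\begin{equation}\label{eq:basic}
|\bS|\le1,\qquad\max_{i,j}|x_j(i)|\le K,\qquad\min_j\sigma_r(\bS_{(j)})\ge1/K,
\end{equation}
and $\err+\sep\ge1/K$ for every choice of the partitions. Here $\sigma_r$ is the $r$th singular value.

\begin{theorem}\label{th:reg}
Let $\bT$ be given by (\ref{eq:tucker}), with $|\bS|\le1$ and $\mu\le K$.

(a) If (\ref{eq:range}) holds and $\Delta(\bS)\ge1/K$, then $\bT$ is $K^C$-regular.

(b) For any $k\ge3$ and $r\ge2$, the tensor is $K^C$-regular unless $\bS$ lies in a set $\calE$ that depends only on the rows and $K$, and occupies at most a fraction $1/K$ of the volume of the unit ball.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:reg}]
We first remove the dependence on $d$. Drop the mode index, and regard $A\otimes A$ as a positive semidefinite operator on $\Sym$. The variance decomposition, the nesting of the partitions and Jensen's inequality give
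\begin{gather}
\E X=\E Z^t=I,\label{eq:m1}\\
\Sigma:=\E\,X\otimes X=\E\,X^t\otimes X^t=\E\,Z^t\otimes Z^t+\tfrac12\E\,D^t\otimes D^t,\label{eq:m2}\\
\E\,D^{t+1}\otimes D^{t+1}\preceq\E\,D^t\otimes D^t,\label{eq:m3}\\
\E\,|X-Z^t|^2X\preceq\E\,|D^t|^2X.\label{eq:m4}
\end{gather}
Call an arbitrary law of $(x,(x^t)_t,(Z^t)_t)$ {\it admissible} if it satisfies (\ref{eq:m1})--(\ref{eq:m4}), $|x|,|x^t|\le K$ and $|Z^t|\le K^2$. The relations (\ref{eq:m1})--(\ref{eq:m4}), as well as $\err$ and $\sep$, involve only moments of degree at most six in each mode. By Carath\'eodory's theorem, we may restrict attention to laws with at most $C$ atoms. Described by their atoms and weights, these form a compact set for each $K$, and the family is semialgebraic in $K$. The function $\err+\sep$ is continuous and semialgebraic in $\bS$ and the $k$ laws.

We claim that if $\err+\sep=0$, then $\bS$ has an obstruction with $\calV_j={\rm range}(\Sigma_j)$. Let $\calN_j^t$ and $\calU_j^t$ be the spans of the supports of $D_j^t$ and $Z_j^t$. By (\ref{eq:m2}) and (\ref{eq:m3}), we have $\calV_j=\calN_j^t+\calU_j^t$, with $\calN_j^t$ decreasing and $\calU_j^t$ increasing in $t$. Since $\sum_j\dim\calN_j^t\le kR$, there is a $t<t_*$ with $\calN_j^{t+1}=\calN_j^t$ for all $j$. Take $\calN_j=\calN_j^t$ and $\calU_j=\calU_j^t$.

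Property (O1) follows from (\ref{eq:m1}) and (\ref{eq:m2}), (O3) from $\err=0$, and (O4) from $\sep=0$. For (O2), note that $x\in W_j$ whenever $D^t\neq0$. The right side of (\ref{eq:m4}) therefore vanishes on $W_j^\perp$. So does the left side, which means that $xx^\top=Z^t\in\calU_j$ whenever $x\notin W_j$. By (\ref{eq:m1}), the support of $x$ spans $\R^r$ and $I\in\calU_j$. This proves the claim.

For (a), let $\epsilon(K)$ be the infimum of $\err+\sep$ over admissible laws and cores with $|\bS|\le1$ and $\Delta(\bS)\ge1/K$, truncated at one. It is positive by the claim and compactness. It is also nonincreasing and semialgebraic. Semialgebraic functions of one variable grow at most polynomially, so $\epsilon(K)\ge K^{-C}$. We apply this with $rK$ in place of $K$, since $|x_j(i)|^2\le rK$. The determinants in (\ref{eq:Delta}) give $\sigma_r(\bS_{(j)})\ge K^{-C}$.

For (b), write $\Sigma=(\Sigma_1,\ldots,\Sigma_k)$. Let $\calB(\Sigma,K,\epsilon)$ be the set of cores in the unit ball for which some admissible laws with these $\Sigma_j$ have $\err+\sep\le\epsilon$. Fix $K$. For small $\epsilon$, none of these sets contains a ball of radius $1/K$. Otherwise compactness would give a set $\calB(\Sigma,K,0)$ containing such a ball, contrary to the claim and Theorem \ref{th:alg}(b). The supremum of the $\epsilon\le1$ with this property is again positive, nonincreasing and semialgebraic in $K$. Hence $\epsilon=K^{-C}$ has the property.

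Every point of $\calB(\Sigma,K,K^{-C})$ is then within $1/K$ of the boundary of this set. By quantifier elimination, the boundary lies in the zero set of a nonzero polynomial of degree at most $C$. The $\delta$-neighborhood of such a zero set meets the unit ball in volume at most $C\delta$ (Wongkew, 1993). The same bound applies to the cores with $\sigma_r(\bS_{(j)})<1/K$, which are within $1/K$ of $\{\det(\bS_{(j)}\bS_{(j)}^\top)=0\}$. As $\Sigma$ depends only on the rows, replacing $K$ by a large constant multiple proves (b).
\end{proof}

We now turn to the data. We observe independent copies $(\omega_s,Y_s)$ of a pair $(\omega,Y)$ with
\begin{equation}\label{eq:model}
\omega\hbox{ uniform on }[d]^k,\qquad|Y-\bT(\omega)|\le\zeta .
\end{equation}
The noiseless case is $\zeta=0$. It includes sampling without replacement, since a uniform subset of size $n$ can be used to simulate $n$ independent draws.

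Write $a\lesssim b$ for $a\le K^Cb$. Each tolerance below is a fixed negative power of $K$. A hidden factor never depends on the tolerance currently being chosen, and $\zeta$ is taken much smaller than all tolerances. Each of a bounded number of steps uses a fresh batch of
$$
m=\lceil(1+\beta)K^Cd\log d\rceil
$$
observations, where $d\ge2$ and $\beta>0$.

We use the matrix Bernstein inequality (Tropp, 2015). If $\bar A$ is the average of $m$ independent copies of a $p\times q$ matrix $A$ with $\|A\|\le L$ and $\|\E AA^\top\|,\|\E A^\top A\|\le v$ in spectral norm, then
\begin{equation}\label{eq:bern}
\P\{\|\bar A-\E A\|\ge\delta\}\le(p+q)\exp\Big(-\frac{m\delta^2}{2v+4L\delta/3}\Big).
\end{equation}
In every application, $L,v,p,q\lesssim d$. In particular, for $|\phi|\lesssim1$, the {\it slice average}
$$
\frac dm\sum_{s=1}^m\phi(\omega_s,Y_s){\bf 1}\{(\omega_s)_j=i\}
$$
estimates $\E(\phi\,|\,i_j=i)$ within any given tolerance, simultaneously for all $i$, $j$ and $K^Cd$ functions $\phi$. For large $C$, all our estimates hold together with probability at least $1-d^{-\beta}$, and we argue on this event.

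\begin{proposition}\label{pr:rows}
Let $\bT$ be $K$-regular, and let $\gamma$ be a tolerance. From a bounded number of batches one can compute maps $c_j:[d]\to[d]$, each taking at most $K^C$ values, such that for some unknown signs $\varepsilon_j(i)$,
$$
|x_j(i)-\varepsilon_j(i)\,x_j(c_j(i))|\le\gamma\qquad\hbox{for all $i$ and $j$.}
$$
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:rows}]
We first construct partitions with $\err\le1/(2K)$. Let each $\calP_j^0$ be trivial, and suppose that the $\calP_j^t$ have been constructed with at most $K^C$ cells. Fix $j$. For $l\neq j$, let $b$ range over the products of cells in the modes other than $j,l$. Write $\pi_b$ for the probability of $b$, and $Z_b$ for the list of second moment matrices of its cells. With $X_j(i)=x_j(i)x_j(i)^\top$, define a matrix with rows $i$ and columns $(l,b,i')$ by
$$
M(i;l,b,i')=\E\big(\bT(\omega)^2{\bf 1}\{\omega\in b\}\,\big|\,i_j=i,\ i_l=i'\big)=\pi_bF\big(X_j(i),X_l(i'),Z_b\big).
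$$
Row $i$ is linear in $X_j(i)$, so $M$ has rank at most $R$.

To an observation, associate the matrix with entry $dY^2$ in the $k-1$ positions $(i_j;l,b,i_l)$ for which $\omega\in b$, and zero elsewhere. Its mean is within $K^C\zeta$ of $M/d$ in spectral norm, and (\ref{eq:bern}) applies with $L,v\lesssim d$. We can thus estimate $M/d$ within a tolerance $\delta$ in spectral norm. The best rank $R$ approximation of the estimate is then within $2\sqrt{2R}\,\delta$ of $M/d$ in Frobenius norm.

Let $w(i)$ be row $i$ of $M/\sqrt d$, so that $|w(i)|\le K^C$. We have obtained vectors $\hat w(i)$ in a common $R$ dimensional space with $\E|\hat w(i)-w(i)|^2\le C\delta^2$. Project them onto the ball of radius $K^C$, and divide that ball into at most $(K/\delta)^C$ pieces of diameter $\delta$. Let $\calP_j^{t+1}$ be the common refinement of $\calP_j^t$ and the induced partition of $[d]$. The mean squared distance of $w(i)$ from its cell average is then at most $C\delta^2$. By linearity, this says that
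$$
\sum_{l,b}\pi_b^2f_{l,b}\le C\delta^2,\qquad\hbox{where}\quad f_{l,b}=\E F(D_j^{t+1},X_l,Z_b)^2\lesssim1 .
$$
The Cauchy--Schwarz inequality gives $\sum_{l,b}\pi_bf_{l,b}\lesssim\sum_{l,b}\pi_bf_{l,b}^{1/2}\lesssim\delta$. The left side is the contribution of $(t,j)$ to $\err$, and we choose $\delta$ to make it at most $1/(2Kkt_*)$. After $t_*$ rounds, the number of cells is still at most $K^C$, and $\err\le1/(2K)$. Regularity now gives $\sep\ge1/(2K)$.

It remains to classify every row. Let $b$ now range over products of cells of the final partitions in all modes other than $j$, and put
$$
g_b(i)=\E\big(\bT(\omega)^2{\bf 1}\{\omega\in b\}\,\big|\,i_j=i\big)=\pi_bF(X_j(i),Z_b).
$$
For two rows $x=x_j(i)$ and $x'=x_j(i')$ with difference $A=xx^\top-x'x'^\top$,
\begin{equation}\label{eq:inj}
\min_\pm|x\pm x'|^4\le|x-x'|^2|x+x'|^2\le2|A|^2\le4K\sum_b\pi_bF(A,Z_b)^2\lesssim|g(i)-g(i')| .
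\end{equation}
For a new tolerance $\delta$, slice averages give $\hat g$ with $\max_i|\hat g(i)-g(i)|\le\delta$. Choose a maximal set of indices, called centers, whose values of $\hat g$ are more than $4\delta$ apart. Let $c_j(i)$ be a center with $|\hat g(i)-\hat g(c_j(i))|\le4\delta$. Then $|g(i)-g(c_j(i))|\le6\delta$, and (\ref{eq:inj}) gives the required bound for small $\delta$.

The values of $g$ at the centers are more than $2\delta$ apart, and lie in a ball of radius $K^C$ in a space of dimension at most $R$. Hence there are at most $(K/\delta)^C$ centers.
\end{proof}

\section{Tensor Completion}
\label{sec:main}
Proposition \ref{pr:rows} controls every row, with no exceptions. This makes the sign equations below free of errors, and leads to our main result. In counting operations, we charge a singular value decomposition its usual cubic cost.

\begin{theorem}\label{th:main}
Fix $k\ge3$ and $r\ge2$. There is a constant $C=C(k,r)$ and an algorithm, with parameters $K\ge2$, $\beta>0$ and $\rho\in(0,1)$, for which the following holds. Let $\bT$ be any $\mu$-incoherent tensor of the form (\ref{eq:tucker}) with $|\bS|\le1$ and $\mu\le K$. Suppose that either
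\begin{enumerate}
\item[(a)] $(k,r)$ satisfies (\ref{eq:range}) and $\Delta(\bS)\ge1/K$, where $\Delta$ is the nonzero polynomial (\ref{eq:Delta}), which depends only on $k$ and $r$; or
\item[(b)] $\bS$ lies outside the set $\calE$ of Theorem \ref{th:reg}, which depends on the rows and $K$ and occupies at most a fraction $1/K$ of the unit ball.
\end{enumerate}
Given $n\ge(1+\beta)K^Cd\log d$ observations from (\ref{eq:model}) with $\zeta\le K^{-C}$, the algorithm returns a tensor $\widehat\bT_\rho$ in Tucker form after at most $(1+\beta)K^Cd^4\log(2/\rho)$ arithmetic operations. With probability at least $1-d^{-\beta}$,
$$
\|\widehat\bT_\rho-\bT\|_2\le\rho+K^C\zeta\qquad\hbox{for all }\rho\in(0,1).
$$
\end{theorem}

The sample size does not depend on $\rho$. Without noise, the output therefore converges geometrically to $\bT$ on a single sample. Part (b) applies in particular to small perturbations of the core alone. If any core of norm at most $1/2$ is perturbed uniformly within a ball of radius $\sigma\le1/2$, with the subspaces left untouched, it falls in $\calE$ with probability at most $\sigma^{-r^k}/K$.

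\begin{proof}[Proof of Theorem \ref{th:main}]
By Theorem \ref{th:reg}, after replacing $K$ by a power of itself, we may assume that $\bT$ is $K$-regular. The following lemma, proved in the Appendix, reduces the problem to finding a rough estimate.

\begin{lemma}\label{lm:local}
Suppose that (\ref{eq:basic}) holds, and that we can evaluate a tensor $\widetilde\bT$ with $\max_\omega|\widetilde\bT(\omega)|\lesssim1$ and $\|\widetilde\bT-\bT\|_2\le1/(2K^2)$. Then three further batches and $K^C\log(2/\rho)$ steps of a projected iteration give a tensor $\widehat\bT_\rho$ with $\|\widehat\bT_\rho-\bT\|_2\le\rho+K^C\zeta$.
\end{lemma}

Let $\tau$ be a tolerance, and write $c(\omega)=(c_1(i_1),\ldots,c_k(i_k))$. Proposition \ref{pr:rows}, with $\gamma$ small enough, gives
\begin{equation}\label{eq:box}
\Big|\bT(\omega)-\bT(c(\omega))\prod_{j=1}^k\varepsilon_j(i_j)\Big|\le\tau\qquad\hbox{for all }\omega .
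\end{equation}
The map $c$ takes $N\le K^C$ values, and we call its level sets boxes. Introduce an unknown sign $\eta_j(i)$ for each row and an unknown sign $\eta_0(c)$ for each box. For every observation in a fresh batch with $|Y_s|>2\tau$, impose the equation
\begin{equation}\label{eq:xor}
\chi_\eta(\omega_s)=\sgn(Y_s),\qquad\hbox{where}\quad\chi_\eta(\omega)=\eta_0(c(\omega))\prod_{j=1}^k\eta_j(i_j).
\end{equation}
This is a linear system over the field with two elements. By (\ref{eq:box}) and $\zeta\le\tau$, it is solved by $\eta_j=\varepsilon_j$ and $\eta_0(c)=\sgn(\bT(c))$, with $\sgn(0)=1$. Let $\hat\eta$ be any solution, found by Gaussian elimination.

The solution need not be unique, but it predicts well, by the counting argument of Blumer et al.\ (1987). A fixed $\eta$ with
$$
\P\{|Y|>2\tau,\ \chi_\eta(\omega)\ne\sgn(Y)\}>\tau
$$
solves (\ref{eq:xor}) with probability at most $e^{-m\tau}$. There are $2^{kd+N}$ choices of $\eta$, so for our batch size no such $\eta$ is a solution. If $|\bT(\omega)|>3\tau$, then $|Y|>2\tau$ and $Y$ has the sign of $\bT(\omega)$. Hence at most a fraction $\tau$ of all entries have both $|\bT(\omega)|>3\tau$ and $\chi_{\hat\eta}(\omega)\neq\sgn(\bT(\omega))$.

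The batch also meets every box of probability at least $\tau/N$. In each box that it meets, choose one observation $Y_s$ and set $\widetilde\bT(\omega)=\chi_{\hat\eta}(\omega)|Y_s|$. Set $\widetilde\bT=0$ on the other boxes, whose total probability is at most $\tau$. On a box that is met, (\ref{eq:box}) shows that $|\widetilde\bT|$ and $|\bT|$ differ by at most $3\tau$. Thus $|\widetilde\bT-\bT|\le9\tau$ outside a fraction $2\tau$ of the entries. Both tensors are bounded by $K^k+1$, so
$$
\|\widetilde\bT-\bT\|_2^2\le81\tau^2+8\tau(K^k+1)^2 .
$$
For small $\tau$, Lemma \ref{lm:local} applies and gives the error bound.

Finally, all matrices and linear systems used have at most $(1+\beta)K^Cd\log d$ rows and $K^Cd$ columns, and each step of the final iteration costs $K^Cm$ operations. This gives the stated running time.
\end{proof}

\section{Concluding Remarks}
\label{sec:dis}
For fixed $k$ and $r$ in the range (\ref{eq:range}), incoherence and a generic core suffice for efficient completion from $O(d\log d)$ entries. Some restriction on the core appears to be necessary. For a predicate $P:\{\pm1\}^k\to\{\pm1\}$ and a random $z\in\{\pm1\}^d$, the tensor $P(z_{i_1},\ldots,z_{i_k})$ has Tucker ranks at most two and, with high probability, bounded coherence. Its sampled entries are the outputs of the local function of Goldreich (2000). It is conjectured that, for every $s$, there are $k$ and $P$ for which $d^s$ such outputs are pseudorandom; see Applebaum and Raykov (2016). A completion algorithm would predict further outputs. Under this conjecture, Theorem \ref{th:main} cannot hold for all cores and all orders.

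We have not proved part (a) for $k=3$, or for the finitely many pairs with $4\le k\le8$ and $r<r_0$. There our counts do not yield more equations than parameters, and only part (b) is available. We have also treated only equal dimensions and equal Tucker ranks. An explicit form of $\Delta$, and a bound that is polynomial in a growing rank, would be needed to turn the result into a practical guarantee.

\appendix

\section{Proof of Lemma \ref{lm:local}}
We first estimate the rows uniformly. Let $H_j(i,a)$ be the average of $\bT(i,\omega')\widetilde\bT(a,\omega')$ over the indices $\omega'$ of the modes other than $j$. The columns of $H_j$ lie in $\calL_j$. Also $H_j/d=d^{-k}\bT_{(j)}\widetilde\bT_{(j)}^\top$, so
$$
\sigma_r(H_j/d)\ge K^{-2}-\|\bT\|_2\|\widetilde\bT-\bT\|_2\ge1/(2K^2).
$$
Slice averages give a matrix $\widehat H_j$ within a tolerance $\delta$ of $H_j$ in every entry. Let $s_1,\ldots,s_r$ be the leading singular values of $\widehat H_j/d$, and let $v_1,\ldots,v_r$ be the right singular vectors, scaled so that $\|v_a\|_2=1$. Then $s_a\ge1/(2K^2)-\delta$.

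Define $\hat x_j,\tilde x_j:[d]\to\R^r$ to have coordinate functions $\widehat H_jv_a/(ds_a)$ and $H_jv_a/(ds_a)$, respectively. The coordinates of $\tilde x_j$ lie in $\calL_j$. With $\E$ denoting the average over $[d]$,
$$
\E\hat x_j\hat x_j^\top=I,\qquad\max_i|\hat x_j(i)|\lesssim1,\qquad\max_i|\hat x_j(i)-\tilde x_j(i)|\lesssim\delta .
$$
For small $\delta$, put $x_j^*=(\E\tilde x_j\hat x_j^\top)^{-1}\tilde x_j$. Its coordinates form a basis of $\calL_j$, and
$$
\E x_j^*\hat x_j^\top=I,\qquad\max_i|x_j^*(i)-\hat x_j(i)|\lesssim\delta .
$$
Hence $\bT(\omega)=\bS^*(x_1^*(i_1),\ldots,x_k^*(i_k))$, where $\bS^*$ is the average of $\bT(\omega)\,\hat x_1(i_1)\kotimes\hat x_k(i_k)$. A second batch gives $\widehat\bS$ with $|\widehat\bS-\bS^*|\le\delta$. The matrices $\E x_j^*x_j^{*\top}$ are within $K^C\delta$ of $I$. For small $\delta$, it follows that $|\widehat\bS|\le2$ and $\sigma_r(\widehat\bS_{(j)})\ge1/(2K)$.

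We next set up the iteration. For a core $G$ and maps $u_j:[d]\to\R^r$, write $\theta=(G,u_1,\ldots,u_k)$ and
$$
\|\theta\|^2=|G|^2+\sum_j\E|u_j|^2,\qquad f_\theta(\omega)=(\widehat\bS+G)\big((\hat x_1+u_1)(i_1),\ldots,(\hat x_k+u_k)(i_k)\big).
$$
Let $J\theta$ be the part of $f_\theta$ that is linear in $\theta$. Let $Q$ be the orthogonal projection that replaces $G$ by zero and $u_j$ by $(\E u_j\hat x_j^\top)\hat x_j$. The parameter $\theta^*=(\bS^*-\widehat\bS,(x_j^*-\hat x_j)_j)$ satisfies $f_{\theta^*}=\bT$ and $Q\theta^*=0$. It lies in the convex set
$$
\Theta=\{\theta:\ |G|\le\delta',\ |u_j(i)|\le\delta'\hbox{ for all }i,j\},\qquad\delta'=K^C\delta\le1 .
$$

If $Q\theta=0$, the $k+1$ terms of $J\theta$ are mutually orthogonal, so $\|J\theta\|_2\ge\|\theta\|/(2K)$. As $\|J\theta\|_2\lesssim\|\theta\|$ always, we get $\|\theta\|^2\lesssim\|J\theta\|_2^2+\|Q\theta\|^2$ for all $\theta$.

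Let $J_m$ be the restriction of $J$ to a third batch, whose space of values carries the root mean square norm $\|\cdot\|_m$. The operator $J_m^*J_m$ is an average of independent rank one operators, each of norm at most $K^Cd$ and with mean $J^*J$. By (\ref{eq:bern}), the spectrum of $J_m^*J_m+Q$ lies in $[1/b,b]$ for some $b=K^C$ that does not depend on $\delta$. By (\ref{eq:bern}) again, every index of every mode occurs at most $2m/d$ times in the batch.

Starting from $\theta=0$, iterate
$$
\theta\ \longleftarrow\ \Pi_\Theta\Big(\theta-b^{-1}\big\{J_m^*(f_\theta-Y)+Q\theta\big\}\Big),
$$
where the projection $\Pi_\Theta$ clips $G$ and each $u_j(i)$ separately. For $\theta\in\Theta$, write $e=\theta-\theta^*=(e_0,e_1,\ldots,e_k)$. By multilinearity,
$$
|f_\theta(\omega)-\bT(\omega)-Je(\omega)|\lesssim\delta'\Big(|e_0|+\sum_j|e_j(i_j)|\Big).
$$
The bound on the index counts then gives $\|f_\theta-\bT-Je\|_m\lesssim\delta'\|e\|$, uniformly over $\Theta$. The projection is nonexpansive and fixes $\theta^*$, and $\|J_m^*\|\le\sqrt b$. Therefore the next error $e^+$ satisfies
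$$
\|e^+\|\le(1-b^{-2})\|e\|+K^C\delta'\|e\|+\zeta\le\Big(1-\frac1{2b^2}\Big)\|e\|+\zeta
$$
once $\delta$ is small enough. Since $\|f_\theta-\bT\|_2\lesssim\|e\|$ on $\Theta$, the lemma follows with $\widehat\bT_\rho=f_\theta$ after $K^C\log(2/\rho)$ steps.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Applebaum, B. and Raykov, P. (2016). Fast pseudorandom functions based on expander graphs. {\it Theory of Cryptography Conference}.
\item Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. {\it Applied and Computational Harmonic Analysis}, 20.
\item Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. {\it COLT}. arXiv:1501.06521.
\item Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. {\it Discrete and Computational Geometry}, 13.
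\item Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1987). Occam's razor. {\it Information Processing Letters}, 24.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). {\it Real Algebraic Geometry}. Springer.
\item Feldman, V., Perkins, W. and Vempala, S. (2015). Subsampled power iteration: a unified algorithm for block models and planted CSP's. {\it NeurIPS}.
\item Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. {\it Combinatorica}, 19.
\item Ghadermarzy, N., Plan, Y. and Yilmaz, \"O. (2019). Near-optimal sample complexity for convex tensor completion. {\it Information and Inference}, 8. arXiv:1711.04965.
\item Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.
\item Gomez-Leos, A. and L\'opez, O. (2024). Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.
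\item Hamaguchi, H. and Tanigawa, S. (2024). Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.
\item Jain, P. and Oh, S. (2014). Provable tensor factorization with missing data. {\it NeurIPS}. arXiv:1406.2784.
\item Krishnamurthy, A. and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. {\it NeurIPS}.
\item Liu, A. and Moitra, A. (2020). Tensor completion made practical. {\it NeurIPS}. arXiv:2006.03134.
\item Luo, H., Ma, A., Stephan, L. and Zhu, Y. (2026). Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.
\item Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. {\it Communications on Pure and Applied Mathematics}, 71. arXiv:1612.07866.
\item Potechin, A. and Steurer, D. (2017). Exact tensor completion with sum-of-squares. {\it COLT}. arXiv:1702.06237.
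\item Stephan, L. and Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. {\it COLT}. arXiv:2304.02077.
\item Tropp, J. (2015). An introduction to matrix concentration inequalities. {\it Foundations and Trends in Machine Learning}, 8.
\item Weisfeiler, B. and Leman, A. (1968). The reduction of a graph to canonical form and the algebra which appears therein. {\it Nauchno-Technicheskaya Informatsia}, Ser.\ 2, 9.
\item Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. {\it Pacific Journal of Mathematics}, 159.
\item Xia, D. and Yuan, M. (2019). On polynomial time methods for exact low-rank tensor completion. {\it Foundations of Computational Mathematics}, 19. arXiv:1702.06980.
\item Yu, C. L. and Xi, X. (2022). Tensor completion with nearly linear samples given weak side information. {\it Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 6.
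\item Yuan, M. and Zhang, C.-H. (2017). Incoherent tensor norms and their applications in higher order tensor completion. {\it IEEE Transactions on Information Theory}, 63. arXiv:1606.03504.
\end{list}}

\end{document}
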